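# A short proof of the PSPACE bound for natural deduction systems with the sub-formula property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statman proved in 1979 that minimal implicational logic $\mathbf M_\to$ is PSPACE-complete. Haeusler extended this to propositional logics given by general introduction and elimination rules, with multiple and vacuous discharge. If such a logic has the sub-formula property, then its provability problem is in PSPACE, and if it also includes $\mathbf M_\to$, then the problem is PSPACE-complete. We give a short proof that uses neither a translation nor Statman's theorem. For rules without provisos, the upper bound comes from a recursion in which every call enlarges the set of assumptions. It needs no loop check and runs in space $O(n\log n)$. The lower bound is verified in one explicit Kripke model. A separate argument retains polynomial space under provisos of the kind used for S4 and S5.

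## 1 Introduction

In [12], R. Statman showed that Intuitionistic Propositional Logic and its implicational fragment $\mathbf M_\to$ are PSPACE-complete. Haeusler [4] generalized this to logics whose operators are governed by general Natural Deduction rules and whose proofs can be confined to sub-formulas. His argument replaces compound formulas by new letters, expresses the rules by implicational axioms, simulates derivations in $\mathbf M_\to$ and bounds the size of the translation. Both complexity bounds are then taken from Statman's theorem. In this article we prove the two bounds directly. The only complexity result we import is the PSPACE-completeness of quantified Boolean formulas.

The simplest route to the upper bound that we know from the literature is the backward search of Wajsberg and Ben-Yelles for intuitionistic logic (see [10, Lemmas 6 and 8]). It can be adapted to general rules. That search may loop, so one shows that repeated judgements can be pruned, deduces a quadratic bound on the length of branches, and cuts the search off there. Lemma 1 below removes these steps. It follows from inspecting the last rule of one smallest derivation, and it expresses derivability from $\Gamma$ through derivability from strictly larger sets. For all our systems without provisos it also gives the $O(n\log n)$ space bound that Hudelmaier [5] obtained for intuitionistic logic with a specially designed calculus. Saturating a growing set of assumptions is itself a known idea: see Bonner [2] for hypothetical Datalog, and Ramanujam, Sundararajan and Suresh [9] for intuitionistic logic.

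For the lower bound we use, in essence, Urzyczyn's encoding of quantifiers [15] (see also [11]). Its usual verification analyses normal proofs. We instead exhibit a Kripke model, in the semantic spirit of Švejdar [14], and define it outright, with no inductive construction. The substitution that handles non-standard rules for $\to$ in Lemma 2 is adapted from the coherence argument of Avron and Lahav [1, Theorem 4.10].

## 2 Deciding a propositional logic $\mathcal L$ directly

Consider a propositional language with finitely many operators (connectives or modalities), each of fixed arity. A *rule* is a schema

$$
\frac{\begin{matrix}[\Delta_1]\\ \vdots\\ \beta_1\end{matrix}\qquad\cdots\qquad\begin{matrix}[\Delta_k]\\ \vdots\\ \beta_k\end{matrix}}{\gamma}\qquad(k\ge 0).
\tag{R}
$$

It has one *principal formula* $\mathbf c(A_1,\dots,A_r)$, where the $A_j$ are schematic letters. In an introduction rule this is the conclusion. In an elimination rule it is a premise $\beta_i$ with $\Delta_i=\emptyset$. Each remaining premise or conclusion is one of the $A_j$ or a further letter $C$, and each $\Delta_i$ is a subset of $\{A_1,\dots,A_r\}$. An application may discharge any number of occurrences of members of $\Delta_i$ above $\beta_i$, including none.

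This format covers both schemata of [4], which go back to Prawitz [8], as well as modus ponens. A logic $\mathcal L$ is given by a fixed finite set of such rules. Finiteness is no restriction, since up to renaming letters and repeating premises there are only finitely many rules. Provisos are added in Section 3.

We write $\Gamma\vdash\psi$ if $\psi$ has a derivation whose open assumptions lie in $\Gamma$. A *proof* is a derivation without open assumptions. Let $S$ be a set of formulas closed under sub-formulas. An *$S$-derivation* is a derivation containing only formulas of $S$, and $\vdash_S$ denotes derivability by $S$-derivations. An *$S$-instance* is an instance of a rule that displays only formulas of $S$. Every inference in an $S$-derivation is an $S$-instance.

**Definition 1 (Sub-formula property).** $\mathcal L$ has the *sub-formula property* if every provable $\alpha$ has a proof containing only sub-formulas of $\alpha$.

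The property in [4, Definition 4] implies this one. We do not need its further condition on linking-sequences.

**Definition 2 (Including $\mathbf M_\to$).** $\mathcal L$ *includes* $\mathbf M_\to$ if $\to$ is one of its operators and $\vdash$ is closed under the usual two rules: $\Gamma\cup\{\varphi\}\vdash\psi$ implies $\Gamma\vdash\varphi\to\psi$, and $\Gamma\vdash\varphi\to\psi$ together with $\Gamma\vdash\varphi$ implies $\Gamma\vdash\psi$.

This holds whenever the two rules are primitive or derived in $\mathcal L$.

We begin with the upper bound.

**Lemma 1.** *Let $\Gamma\subseteq S$ and $\psi\in S\setminus\Gamma$. Then $\Gamma\vdash_S\psi$ if and only if some $S$-instance (R) satisfies:*

*(a) $\gamma\notin\Gamma$ and $\Gamma\cup\{\gamma\}\vdash_S\psi$;*

*(b) for each $i$, either $\beta_i\in\Gamma$, or $\Delta_i\not\subseteq\Gamma$ and $\Gamma\cup\Delta_i\vdash_S\beta_i$.*

*Proof of lemma.* Given such an instance, (b) provides derivations of its premises, so $\Gamma\vdash_S\gamma$. Substituting this derivation for the open assumptions $\gamma$ in (a) gives $\Gamma\vdash_S\psi$.

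Conversely, let $\Gamma\vdash_S\psi$. Take a smallest $S$-derivation from $\Gamma$ of *any* formula outside $\Gamma$. It is not an assumption, so it ends with an $S$-instance (R), and (a) holds. Its $i$-th immediate sub-derivation shows $\Gamma\cup\Delta_i\vdash_S\beta_i$. If $\Delta_i\subseteq\Gamma$, this is a smaller derivation from $\Gamma$, so $\beta_i\in\Gamma$. Hence (b) holds. Q.E.D.

**Proposition 1.** *Given $\alpha$ of length $n$, with $S$ its set of sub-formulas, one can decide in space $O(n\log n)$ whether $\vdash_S\alpha$.*

*Proof of proposition.* To decide $\Gamma\vdash_S\psi$, accept if $\psi\in\Gamma$. Otherwise test (a) and (b) for each $S$-instance in turn, recursively. Every recursive call is on a strictly larger subset of $S$, and $|S|\le n$. So, starting from $\emptyset$ and $\alpha$, at most $n+1$ calls are nested, and the answer is correct by Lemma 1.

A sub-formula is named by a position in $\alpha$. An $S$-instance is named by its rule, its principal formula and the value of $C$. Each call stores its goal, its current instance and the number of the condition being tested, which takes $O(\log n)$ bits. The set $\Gamma$ need not be stored, since it is the union of the sets $\{\gamma\}$ or $\Delta_i$ selected by the pending calls. Parsing and comparing sub-formulas takes $O(n)$ reusable space. Q.E.D.

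We turn to the lower bound. A formula is *implicational* if its only operator is $\to$, which associates to the right. A *Kripke model* is a partially ordered set of worlds in which each letter is forced on an upward closed set. A world $w$ forces $\varphi\to\psi$ if every $u\ge w$ that forces $\varphi$ also forces $\psi$. Forcing of every implicational formula then persists upwards.

**Lemma 2.** *Suppose that $\mathcal L$ has the sub-formula property and includes $\mathbf M_\to$. Then every implicational theorem of $\mathcal L$ is forced at every world of every Kripke model.*

*Proof of lemma.* Such a theorem has a proof made of implicational formulas, which can use only rules for $\to$. If these are just the usual two, as in [4, Section 2], their soundness ends the proof.

For arbitrary rules for $\to$, suppose soundness fails. Take a smallest implicational derivation such that some world $w$ forces its open assumptions but not its conclusion. Let (R) be its last inference. If this is an elimination, put $u=w$. If it introduces $\varphi\to\psi$, choose $u\ge w$ forcing $\varphi$ but not $\psi$. By minimality and persistence, $u$ forces $\beta_i$ whenever it forces all of $\Delta_i$.

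Fix a letter $p$ and put $\top=p\to p$. Form a second instance of the same rule: give a schematic letter the value $\top$ if $u$ forces its old value, and the value $p$ otherwise. Each non-principal premise is now $\top$, or is $p$ with $p$ among its dischargeable assumptions. A principal premise is now $\top\to\top$, $p\to\top$ or $p\to p$, all of which are provable. So the new conclusion is provable. It is $p$ for an elimination and $\top\to p$ for an introduction, so $\vdash p$ in both cases. This contradicts the sub-formula property, since every proof contains a principal formula and the only sub-formula of $p$ is $p$. Q.E.D.

Let $\Phi=Q_1x_1\dots Q_mx_m\,D$ be a closed quantified Boolean formula with $D$ in disjunctive normal form. Deciding the truth of such formulas is PSPACE-complete. This is the theorem of Stockmeyer and Meyer [13]; the disjunctive version follows from the customary conjunctive one by negation (see [6]).

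Regard the literals $x_i,\bar x_i$ as $2m$ distinct propositional letters, and take new letters $q_0,\dots,q_m$. Let $\Theta=\{\theta_1,\dots,\theta_s\}$ consist of

1. $\ell_1\to\dots\to\ell_t\to q_m$, for each disjunct $\ell_1\wedge\dots\wedge\ell_t$ of $D$;
2. $(x_i\to q_i)\to q_{i-1}$ and $(\bar x_i\to q_i)\to q_{i-1}$, for each $i$ with $Q_i=\exists$;
3. $(x_i\to q_i)\to(\bar x_i\to q_i)\to q_{i-1}$, for each $i$ with $Q_i=\forall$.

The formula $\alpha_\Phi=\theta_1\to\dots\to\theta_s\to q_0$ is computable from $\Phi$ in polynomial time.

**Proposition 2.** *Suppose that $\mathcal L$ has the sub-formula property and includes $\mathbf M_\to$. Then $\Phi$ is true if and only if $\vdash\alpha_\Phi$.*

*Proof of proposition.* A *position of length $j$* is a set containing one literal for each of $x_1,\dots,x_j$. It is *winning* if $Q_{j+1}x_{j+1}\dots Q_mx_m\,D$ is true when these literals are made true. Thus $\Phi$ is true exactly when $\emptyset$ is winning.

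Every winning position $w$ of length $j$ satisfies $\Theta\cup w\vdash q_j$, by downward induction on $j$. For $j=m$, use (1). For $j=i-1$, the position $w\cup\{\ell\}$ is winning for some $\ell\in\{x_i,\bar x_i\}$ if $Q_i=\exists$, and for both if $Q_i=\forall$. For these $\ell$ we have $\Theta\cup w\vdash\ell\to q_i$, and (2) or (3) gives $q_{i-1}$. Hence $\vdash\alpha_\Phi$ if $\Phi$ is true.

For the converse, order the positions by inclusion and put

$$
\begin{aligned}
w\text{ forces }\ell&\iff \ell\in w,\\
w\text{ forces }q_j&\iff\text{every position of length $j$ that includes $w$ is winning}.
\end{aligned}
$$

Both conditions are upward closed. To see that $\emptyset$ forces $\Theta$, let $w$ force the antecedents of one of its members. We show that $w$ forces the final letter.

- In case (1), every position of length $m$ that includes $w$ satisfies a disjunct of $D$. So $w$ forces $q_m$.
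- In cases (2) and (3), let $u\supseteq w$ have length $i-1$. For each antecedent $\ell\to q_i$, the position $u\cup\{\ell\}$ forces $\ell$, hence forces $q_i$, hence is winning. So $u$ is winning, and $w$ forces $q_{i-1}$.

If $\vdash\alpha_\Phi$, Lemma 2 now shows that $\emptyset$ forces $q_0$. This says that $\emptyset$ is winning. Q.E.D.

**Theorem 1** (Haeusler [4], with a sharper space bound)**.** *Let $\mathcal L$ be given by rules of the form (R) and have the sub-formula property. Then provability in $\mathcal L$ is decidable in space $O(n\log n)$, and so is in PSPACE. If $\mathcal L$ also includes $\mathbf M_\to$, then provability is PSPACE-complete.*

*Proof of theorem.* By the sub-formula property, $\vdash\alpha$ is equivalent to $\vdash_S\alpha$, where $S$ is the set of sub-formulas of $\alpha$. Proposition 1 gives the upper bound and Proposition 2 gives the lower bound. Q.E.D.

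**Corollary 1.** *If $\mathcal L$ is as in Theorem 1 and includes $\mathbf M_\to$, then unprovability in $\mathcal L$ is PSPACE-complete.*

*Proof of corollary.* PSPACE is closed under complement. Q.E.D.

## 3 Extending the result to rules with modal provisos

Haeusler also mentions Prawitz's rules for S4 and S5 [7], which restrict the assumptions on which a premise may depend. We cover provisos of this kind as follows.

**Definition 3 (Modal provisos).** A *system with modal provisos* is a finite set of rules (R), together with one polynomial-time decidable set $M$ of formulas, in which some premises are marked as *guarded*. The derivation of a guarded premise may have open assumptions outside $M$ only if the rule discharges them. Rules for operators other than $\to$ may also be restricted to the instances that pass a polynomial-time test.

For the S4 proviso quoted in [4], $M$ consists of the formulas $\Box\varphi$ and $\neg\Diamond\varphi$. For S5 one adds $\Diamond\varphi$ and $\neg\Box\varphi$. The test on instances can require, for example, that the conclusion of a $\Diamond$-elimination be modal.

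Substituting a derivation for an assumption may violate a guard, so Lemma 1 is no longer available. Here we use the classical pruning argument instead, with one more count.

**Theorem 2.** *Let $\mathcal L$ be given by a system with modal provisos and have the sub-formula property. Then provability in $\mathcal L$ is in PSPACE. If $\mathcal L$ also includes $\mathbf M_\to$, then provability is PSPACE-complete.*

*Proof of theorem.* Lemma 2 and Proposition 2 hold with the same proofs. Indeed, the premises of the second instance in Lemma 2 depend only on assumptions which that instance discharges, so every guard is met. This gives the lower bound.

For the upper bound, let $\alpha$ have length $n$ and let $S$ be its set of sub-formulas. Consider finite trees of pairs $(\Gamma,\psi)$, with $\Gamma\subseteq S$ and $\psi\in S$, built as follows. A node is either a leaf with $\psi\in\Gamma$, or $\psi$ is the conclusion of a permitted $S$-instance and the node has one child for each premise:

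$$
(\Gamma\cup\Delta_i,\ \beta_i)\ \text{ if it is unguarded},\qquad
((\Gamma\cap M)\cup\Delta_i,\ \beta_i)\ \text{ if it is guarded}.
$$

By induction on derivations and on trees, $\Gamma\vdash_S\psi$ holds exactly when there is such a tree with root $(\Gamma,\psi)$.

In a smallest tree with root $(\emptyset,\alpha)$, no pair repeats on a branch. Along a branch $\Gamma\cap M$ never loses a member, so it takes at most $n+1$ values. A guarded child is determined by the value of $\Gamma\cap M$ at its parent and by the premise $(\Delta_i,\beta_i)$, for which there are $O(n^2)$ choices. So a branch has $O(n^3)$ guarded steps. On a stretch without guarded steps $\Gamma$ never loses a member, so the stretch has at most $n(n+1)$ pairs. The height is therefore $O(n^5)$. A depth-first search cut off at this height decides $\vdash_S\alpha$ in polynomial space. Q.E.D.

Some restriction on provisos is necessary. Consider a single rule without premises that introduces $\Box\varphi$ just when $\varphi$ belongs to a fixed undecidable set. This system has the sub-formula property and is undecidable. In [4], provisos are admitted on the condition that implicational axioms expressing them are available. Whenever such axioms give a polynomial-time reduction to $\mathbf M_\to$, the PSPACE bound also follows from Theorem 1, since $\mathbf M_\to$ has the sub-formula property [7].

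## 4 Conclusion

For rules without provisos, Haeusler's upper bound rests on one observation: a smallest derivation of a new formula uses only premises that are already assumed or that are derived under additional assumptions. The lower bound needs only the tree of partial truth assignments, read as a Kripke model. As in [4], it follows that an EXPTIME-complete logic has no system of the kinds considered here with the sub-formula property, unless PSPACE = EXPTIME.

Lemma 2 also marks a limit of the theorem. Peirce's law is implicational and fails in a Kripke model with two worlds. Hence classical logic has no system of these kinds with the sub-formula property, and the hardness result does not apply to it, contrary to a closing remark in [4].

### 4.1 Further investigation

We have not determined whether the $O(n\log n)$ bound holds under the provisos of Definition 3. The count in Theorem 2 also relies on a single set $M$ serving for all guards. It would be useful to know which systems with several such sets, for instance for several of the modalities studied in [3], remain in PSPACE.
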